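# The Admittance of One Transducer Determines an Euler–Bernoulli Beam Known From One End to Just Past the Transducer

Claude

*Autonomous unpublished manuscript*

***Abstract*—Admittance-based damage diagnosis fits a structural model to the scalar frequency response of one piezoelectric transducer. This presupposes that different damage states give different responses. We prove that they do for Euler–Bernoulli beams, provided the beam is known from one end to some point beyond the transducer. Elsewhere, the stiffness and the mass may be arbitrary measurable functions bounded above and away from zero. With known Rayleigh damping, the exact admittance on any frequency band determines both functions, the length, and the far support. The transducer may have any shape, the known margin beyond it may be arbitrarily short, and the damage need not be small or sparse. In particular, two spectra determine a cantilever that is known near its free end, whereas the classical theory uses three. For an analytic p-parameter family of damped beams sharing the known portion, almost every choice of 2p+1 frequencies determines the damage, with Hölder stability on compact sets.**

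***Index Terms*—Structural health monitoring, piezoelectric admittance, identifiability, Euler–Bernoulli beam, inverse spectral problem.**

## I. Introduction

A central task of structural health monitoring is to infer the location and severity of damage from a dynamic response. In the admittance method, one bonded piezoelectric patch both excites the structure and senses it. The measurement is a single scalar function of frequency, while the damage is a field.

This imbalance has shaped the diagnosis methods. Linearized formulations lead to underdetermined systems, which have been treated by prescreening [1] and by sparsity [2]. Huang, Lee, Zhang, Zhou, and Tang [3] keep the nonlinear finite element model and minimize the admittance misfit over location and severity by Bayesian optimization. Their aim is a single correct diagnosis, but their experiments still produce several candidates with similar residuals. An analysis of the optimizer cannot say whether even exact data would single out the true damage.

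Inverse spectral theory suggests that they would not. One driving-point response carries two spectra, the resonances and the antiresonances. The classical reconstruction of the stiffness and mass of a beam uses three [4], [5]. For the fourth-order normal form, uniqueness is known from three spectra under a separation condition [6], or from the eigenvalues and two sequences of boundary values [7]. With two spectra, the closest result is that of Guan, Yang, and Bondarenko [8]. It recovers one coefficient of the normal form when the other is known everywhere and both are close to constants. Yurko's method of standard models recovers one piecewise analytic coefficient [9], and there are results for a single crack [10].

Partial knowledge of the coefficients can replace spectral data. In the second-order theorems of Hochstadt and Lieberman [11] and of Gesztesy and Simon [12], the amount saved is proportional to the known length. We show that for a beam, an arbitrarily short known piece replaces an entire spectrum.

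The contributions are as follows.

1) If a beam is known from one end to just past an arbitrary transducer, the admittance determines both stiffness and mass on the rest of it (Theorem 1). Neither smoothness nor smallness is assumed.
2) Two spectra determine a cantilever known near its free end (Corollary 1).
3) For damped beams with the same known portion, finitely many generic frequencies identify parametrized damage. Three suffice for the location–severity model of [3] (Corollary 2).

The results concern the Euler–Bernoulli model. They do not cover the finite element model used in [3], or unknown damage on both sides of the patch.

Section II reviews the model. Section III states the theorem and derives it from five lemmas. Section IV gives the two-spectra result and two counterexamples. Section V treats parametrized diagnosis, and Section VI concludes. The lemmas are proved in the Appendix.

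## II. Review of the Beam and Transducer Model

A beam of length $L$ has bending stiffness $a(x)$ and mass per unit length $\rho(x)$. With $\mathbf u=(u_0,u_1,u_2,u_3)^T=(u,u',au'',(au'')')^T$, the equation $(au'')''=\lambda\rho u$ reads

$$u_0'=u_1,\qquad u_1'=u_2/a,\qquad u_2'=u_3,\qquad u_3'=\lambda\rho u_0. \tag{1}$$

Boldface always denotes this state vector. Each end is clamped ($u_0=u_1=0$), free ($u_2=u_3=0$), pinned ($u_0=u_2=0$), or sliding ($u_1=u_3=0$). Every beam below satisfies the following.

*Assumption 1:* The functions $a,\rho$ are measurable and lie between two positive constants. The supports exclude rigid motions.

Let $T(t,x;\lambda)$ be the transfer matrix of (1) from $x$ to $t\ge x$, and put

$$\tau(x,t)=\int_x^t(\rho/a)^{1/4}\,ds .$$

Picard iteration gives, with entrywise inequalities,

$$T(t,x;\lambda)=\sum_{r\ge0}\lambda^rT_r(t,x),\qquad T_r\ge0,\qquad T_0\ge\mathrm{Id}. \tag{2}$$

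All entries of $T$ are positive when $\lambda>0$ and $t>x$.

Let $\mathcal V\subset H^2(0,L)$ be defined by the end conditions on $u$ and $u'$. The form $\int au''v''$ on $\mathcal V$ defines a positive self-adjoint operator $A$ in $L^2(\rho\,dx)$. Its eigenvalues satisfy $\lambda_n\ge cn^4$, by the min–max principle. Let $\varphi_n$ be real orthonormal eigenfunctions.

Two components of $\mathbf u(0)$ are unconstrained. Let $y_1,y_2$ be the solutions starting from the corresponding unit vectors, in increasing order of index. Put $Y=(y_1,y_2)$, with $4\times2$ state matrix $\mathbf Y$. Fix one of the two components that must vanish at $L$, and write $\mathcal Eu$ for its value there. The functions $h_j(\lambda)=\mathcal Ey_j(\cdot,\lambda)$ are positive for $\lambda>0$. Hence the eigenvalues are simple. Write $\varphi_n=Y(\cdot,\lambda_n)e_n$ with $e_n\in\mathbb R^2$.

A *transducer in $[0,\ell]$*, where $0<\ell<L$, is a nonzero real bounded linear functional $b$ on the restrictions of $\mathcal V$ to $(0,\ell)$, with the $H^2$ norm. A rectangular patch on $[x_1,x_2]$ gives $b(u)=u'(x_2)-u'(x_1)$. A shaped electrode gives a weighted integral of $u''$, and a point force gives $u(x_1)$. The transfer function is

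$$H(\lambda)=\sum_n\frac{b(\varphi_n)^2}{\lambda_n-\lambda}. \tag{3}$$

With Rayleigh damping constants $\gamma_1,\gamma_2\ge0$, capacitance $C_0$, and coupling constant $\kappa>0$, the admittance is

$$I(\omega)=i\omega\left[C_0+\frac{\kappa H(\lambda(\omega))}{1+i\omega\gamma_2}\right],\qquad \lambda(\omega)=\frac{\omega^2-i\omega\gamma_1}{1+i\omega\gamma_2}. \tag{4}$$

Put $B(\lambda)=(B_1,B_2)=(b(y_1),b(y_2))$. The eigenfunctions span a dense subspace of $\mathcal V$, so neither $H$ nor $B$ vanishes identically.

Let $\mathcal O$ be the class of entire functions of order at most $1/4$. It contains the entries of $T$ and $B$, by Lemma 6(a). We use Jensen's formula and three standard facts [13].

- (F1) A nonzero member of $\mathcal O$ has the form $c\lambda^n\prod_j(1-\lambda/z_j)$, and every subproduct belongs to $\mathcal O$.
- (F2) An entire quotient of two members of $\mathcal O$ belongs to $\mathcal O$.
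- (F3) A member of $\mathcal O$ that tends to zero along a half-line vanishes identically.

Finally, we recall the Weyl matrix. For $x\le t$, the kernel of $(A-\lambda)^{-1}$ is

$$G(x,t;\lambda)=Y(x,\lambda)\,[X(t,\lambda)+Y(t,\lambda)M(\lambda)]^T .$$

Here $X$ is a row of two further solutions, whose initial values depend only on the support at $0$. The symmetric $2\times2$ matrix $M$ is fixed by requiring $X+YM$ to satisfy the conditions at $L$. By Cramer's rule, $\Delta M$ has entries in $\mathcal O$, where $\Delta\in\mathcal O$ is the characteristic determinant. The spectral expansion of $G$ shows that the poles of $M$ are the $\lambda_n$, with principal parts $e_ne_n^T/(\lambda_n-\lambda)$.

## III. Uniqueness From One Transducer

### A. Main Result

We compare two beams, and mark the quantities of the second with a tilde.

*Assumption 2:* The beams have the same support at $0$, the same transducer $b$ in $[0,\ell]$, and the same damping constants. For some $\delta$ with $\ell<\delta<\min(L,\tilde L)$, we have $a=\tilde a$ and $\rho=\tilde\rho$ on $(0,\delta)$.

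The known portion need not be uniform, so it can include the stiffness and mass of the patch.

**Theorem 1:** *Under Assumptions 1 and 2, suppose that $I=\tilde I$ on an open interval of frequencies. Then $L=\tilde L$, $a=\tilde a$ and $\rho=\tilde\rho$ almost everywhere, and the supports at $L$ coincide. Moreover, $C_0=\tilde C_0$ and $\kappa=\tilde\kappa$.*

### B. The Solution That the Transducer Cannot Sense

Put $D=\tilde M-M$. For $x,t\le\delta$,

$$\tilde G(x,t;\lambda)-G(x,t;\lambda)=Y(x,\lambda)D(\lambda)Y(t,\lambda)^T. \tag{5}$$

Applying $b$ in both variables gives

$$\tilde H-H=BDB^T. \tag{6}$$

The data thus give one equation for the three entries of $D$. The main work is to show that all three vanish.

Divide $B$ by the canonical product of the common zeros of $B_1$ and $B_2$. This gives a row $\beta=(\beta_1,\beta_2)$ with entries in $\mathcal O$, real on the real axis and nowhere zero as a vector. Put $\beta^\perp=(-\beta_2,\beta_1)^T$ and, on the first beam,

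$$W=Y\beta^\perp,\qquad w(\lambda)=\mathcal EW(\cdot,\lambda)=\beta_1h_2-\beta_2h_1 .$$

Thus $W$ satisfies the conditions at $0$, and $b(W)=0$.

Let $\Lambda$ be the union of the two spectra. For $\mu\in\Lambda$, let $\varphi_\mu$ and $\tilde\varphi_\mu$ be the normalized eigenfunctions. We set either one to zero if $\mu$ is not an eigenvalue of its beam. Let $\|\cdot\|_\delta$ be the norm of $L^2((0,\delta),\rho\,dx)$.

*Lemma 1:* Under the hypotheses of Theorem 1, we have $C_0=\tilde C_0$ and $\kappa=\tilde\kappa$. There is a meromorphic vector $v$, with the entries of $\Delta\tilde\Delta v$ in $\mathcal O$, such that

$$D=\beta^\perp v^T+v(\beta^\perp)^T. \tag{7}$$

For suitable signs of the $\tilde\varphi_\mu$, there are real $d_\mu$ with $\tilde\varphi_\mu-\varphi_\mu=d_\mu W(\cdot,\mu)$ on $(0,\delta)$. The solution $V=Yv$ has no poles outside $\Lambda$, and its principal part at $\mu\in\Lambda$ is

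$$\frac{d_\mu\varphi_\mu+\tfrac12d_\mu^2W(\cdot,\mu)}{\mu-\lambda}. \tag{8}$$

Finally,

$$|d_\mu|\,\|W(\cdot,\mu)\|_\delta\le2,\qquad \|V\|_\delta\|W\|_\delta\le2\quad\text{for }\operatorname{Im}\lambda=1. \tag{9}$$

The functional $\mathcal E$ annihilates the first term in (8) and leaves $\tfrac12d_\mu^2w(\mu)$. The proof rests on this square.

### C. Uniqueness Analysis

The function $w$ may change sign along the spectrum. We correct this with an entire multiplier that has the same sign as $w$ but grows much more slowly.

*Lemma 2:* The function $w$ is not identically zero. Let $\Pi(\lambda)=\prod(1+\lambda/s)$, where $-s$ runs over the negative zeros of $w$, with multiplicity. Then

$$\log\Pi(r)\ge(\tau(\ell,L)-o(1))\,r^{1/4}\qquad(r\to+\infty).$$

Define

$$\Gamma=w/\Pi\in\mathcal O,\qquad Z(\lambda)=\Gamma(\lambda)\mathbf V(\delta,\lambda),$$

$$\xi_\mu=\Gamma(\mu)d_\mu\left[\boldsymbol\varphi_\mu(\delta)+\tfrac12d_\mu\mathbf W(\delta,\mu)\right]\in\mathbb R^4. \tag{10}$$

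The margin between $\ell$ and $\delta$ makes these vectors exponentially small.

*Lemma 3:* Under the hypotheses of Theorem 1, there are $C,\varepsilon>0$ such that

$$|\xi_\mu|\le Ce^{-\varepsilon\mu^{1/4}},\qquad \sum_{\mu\in\Lambda}\mu^j\xi_\mu=0\quad(j=0,1,2,\dots). \tag{11}$$

Moreover, $Z(\lambda)=\sum_\mu\xi_\mu/(\mu-\lambda)$.

Decay like $e^{-\varepsilon\mu^{1/4}}$ is too slow for vanishing moments alone to force $\xi_\mu=0$. It is the rate in Stieltjes' example of an indeterminate moment problem. A sign condition at the far end supplies what is missing.

*Lemma 4:* Let $\xi_\mu\in\mathbb R^4$, $\mu\in\Lambda$, be any vectors satisfying (11). Let $u_\mu$ solve (1) on $[\delta,L]$ with $\lambda=\mu$ and $\mathbf u_\mu(\delta)=\xi_\mu$. If $\mathcal Eu_\mu\ge0$ for every $\mu$, then $\mathcal Eu_\mu=0$ for every $\mu$.

The last ingredient is the counterpart, for our coefficient class, of the full-data uniqueness theorems [4], [7].

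*Lemma 5:* Under Assumptions 1 and 2, if $D\equiv0$, then the two beams have the same length, coefficients, and supports.

*Proof of Theorem 1:* For the vectors (10), the solutions in Lemma 4 are

$$u_\mu=\Gamma(\mu)d_\mu\left[\varphi_\mu+\tfrac12d_\mu W(\cdot,\mu)\right].$$

Since $\mathcal E\varphi_\mu=0$ and $w=\Gamma\Pi$,

$$\mathcal Eu_\mu=\tfrac12\,d_\mu^2\,\Gamma(\mu)^2\,\Pi(\mu)\ge0 .$$

By Lemmas 3 and 4, all these numbers vanish. As $\Pi(\mu)>0$, we get $\Gamma(\mu)d_\mu=0$, so every $\xi_\mu$ is zero. Lemma 3 gives $Z\equiv0$. Since $\Gamma\not\equiv0$ and $\mathbf Y$ has rank two, $v\equiv0$. Thus $D\equiv0$ by (7), and Lemma 5 applies. The equality of the electrical constants is part of Lemma 1. ■

## IV. Illustration Through Examples

### A. Two Spectra of a Cantilever

**Corollary 1:** *Consider two beams clamped at their right ends. Suppose they have the same spectrum when the left end is free, and the same spectrum when it is pinned.*

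1) *If their coefficients agree on some interval $(0,\delta)$, the beams are identical.*
2) *If each has constant coefficients near $0$, then for some $c,c'>0$,*
$$\tilde L=cL,\qquad \tilde a(x)=c'c^4a(x/c),\qquad \tilde\rho(x)=c'\rho(x/c).$$

*Proof:* Take the left end free and $b(u)=u(0)$. This is a transducer in $[0,\ell]$ for every small $\ell$. By Cramer's rule, $H$ is, up to sign, the pinned characteristic determinant divided by the free one. Both problems are self-adjoint with simple eigenvalues, so these determinants have simple zeros. By (F1), $\tilde H$ is a constant multiple of $H$, and the constant is positive because $H(0),\tilde H(0)>0$. Theorem 1 allows different values of $\kappa$, so it proves 1).

The scalings in 2) preserve both spectra. We can choose $c,c'$ to match the two constants near $0$, and then 1) applies. ■

The second statement covers every stepped cantilever, without knowledge of its steps.

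### B. The Role of the Known Portion

*Agreement at the sensor alone is not enough.* Take $a=\rho=1$, free at $0$ and clamped at $L$, with $b(u)=u(0)$. For $c>0$, use the classical substitution (compare [14])

$$\tilde x=\frac{x}{1+cx},\qquad \tilde u(\tilde x)=\frac{u(x)}{1+cx},\qquad \tilde a=(1-c\tilde x)^4,\qquad \tilde\rho=(1-c\tilde x)^{-4}.$$

Since $d\tilde x=(1+cx)^{-2}dx$ and $\tilde u_{\tilde x\tilde x}=(1+cx)^3u''$, it preserves both $\int a(u'')^2$ and $\int\rho u^2$. It also preserves $u(0)$ and the clamp. These distinct beams therefore have the same $H$, and their coefficients agree at $0$.

*A known neighborhood of an interior patch is not enough.* Take a beam pinned at both ends and uniform near its midpoint, with a centered rectangular patch. Any asymmetric damage outside that neighborhood gives the same admittance as its mirror image.

## V. Application to Structural Damage Diagnosis

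In practice, the damage is parametrized and only finitely many frequencies are measured. The passage to this setting uses a dimension count due to Sontag [15].

**Corollary 2:** *Let $\Theta\subset\mathbb R^p$ be open, and let $\theta\mapsto(a_\theta,\rho_\theta)\in L^\infty\times L^\infty$ be injective and real analytic. Suppose the beams have a common length, supports, $C_0$, and $\kappa$, and that every pair satisfies Assumptions 1 and 2. Suppose $\gamma_1+\gamma_2>0$. Let $\Omega\subset(0,\infty)$ be an open interval.*

*Then, for almost every $(\omega_1,\dots,\omega_{2p+1})\in\Omega^{2p+1}$, the map $F(\theta)=(I(\omega_j;\theta))_j$ is injective on $\Theta$. For each such choice and each compact $K\subset\Theta$, there are $C,\alpha>0$ with*

$$|\theta-\theta'|\le C\,|F(\theta)-F(\theta')|^\alpha\qquad(\theta,\theta'\in K). \tag{12}$$

*Proof:* Damping makes $\lambda(\omega)$ nonreal, so $I$ is jointly real analytic on $\Omega\times\Theta$. Consider the tuples $(\theta,\theta',\omega_1,\dots,\omega_{2p+1})$ with $\theta\ne\theta'$ and $I(\omega_j;\theta)=I(\omega_j;\theta')$ for all $j$. They form a real-analytic subset of an open set, hence a countable union of analytic manifolds [16].

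By Theorem 1, the fiber over each $(\theta,\theta')$ is countable. By the constant rank theorem, each of these manifolds has dimension at most $2p$. Their projections to $\Omega^{2p+1}$ have measure zero, which proves injectivity.

The analytic functions $|F(\theta)-F(\theta')|^2$ and $|\theta-\theta'|^2$ now have the same zeros. The Łojasiewicz inequality [16] bounds a power of the second by a multiple of the first on $K\times K$. This is (12). ■

Divide the beam beyond $\delta$ into $m$ segments. In the damage model of [3], segment $l$ loses a fraction $s\in(0,1)$ of its stiffness. Encoding the mixed input as $\theta=l+s$ gives $p=1$. Hence, for almost every three frequencies in any band, the exact misfit vanishes only at the true location and severity.

Now restrict the severity to a compact subinterval of $(0,1)$ containing the true value, and let the data error be at most $\eta$. By (12), any candidate with misfit at most $\eta'$ has parameter error at most $C(\eta+\eta')^\alpha$. Its location is exactly right once $\eta+\eta'$ is small enough, whichever optimizer produced it.

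If all $m$ segments may change in both stiffness and mass, $4m+1$ generic frequencies suffice. In particular, within this model, an added mass never reproduces a stiffness loss exactly.

## VI. Conclusion

One scalar admittance determines the stiffness and mass of an Euler–Bernoulli beam that is known from one end to just past the transducer. In this setting, ambiguity in a diagnosis can come only from noise, model error, the sampling of frequencies, or incomplete optimization.

The proof uses exponentially small quantities. We do not establish stability in the nonparametric class, and the constants in (12) are not explicit. Quantifying them, and treating a cantilever that is unknown on both sides of the patch, remain open here.

## Appendix: Proof of Uniqueness

### A. Lemmas Used

*Lemma 6:* Write $\lambda=k^4$ with $|\arg k|\le\pi/4$. As $|k|\to\infty$, the following hold.

(a) $\|T(t,x;\lambda)\|\le\exp(\tau(x,t)\operatorname{Re}k+o(|k|))$, uniformly in $x\le t$ and $\arg k$.

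(b) For $k>0$, $\|\wedge^2T(t,x;\lambda)\|\le\exp(\tau(x,t)k+o(k))$, uniformly in $x\le t$.

(c) For $k>0$ and fixed $x<t$, every entry of $T(t,x;\lambda)$ is at least $\exp(\tau(x,t)k-o(k))$.

(d) For $\lambda=-\sigma^4$, $\sigma>0$, and fixed $x>0$, the smaller singular value of $\mathbf Y(x,\lambda)$ is at least $\exp(\tau(0,x)\sigma/\sqrt2-o(\sigma))$.

In addition:

(e) On a fixed interval, $\sup|\mathbf u|\le C(\|u\|_{L^2}+\|(au'')''\|_{L^2})$. In particular, solutions of (1) satisfy $|\mathbf u(\delta)|\le C(1+|\lambda|)\|u\|_\delta$.

*Proof:* (a), (b). In the variables $u_j/k^j$, system (1) has matrix $kP(x)$, where $P$ is a cyclic shift with weights $1,1/a,1,\rho$. For constant coefficients, a positive diagonal matrix conjugates $P$ to $(\rho/a)^{1/4}$ times the unweighted shift. The unweighted shift is normal, with eigenvalues $\pm1,\pm i$. In the resulting norm, vectors grow at rate at most $(\rho/a)^{1/4}\operatorname{Re}k$. For $k>0$, two-vectors grow at rate at most $(\rho/a)^{1/4}k$, since a sum of two distinct eigenvalues has real part at most $1$.

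Approximate $a,\rho$ within $\eta$ in $L^1$ by step functions with the same bounds. Apply Gronwall's inequality on each step, in the norm belonging to that step. The approximation adds at most $C\eta|k|$ to the exponent, where $C$ depends only on the bounds. The finitely many changes of norm add a constant $C_\eta$, and undoing the scaling adds $O(\log|k|)$. Since $\eta$ is arbitrary, (a) and (b) follow.

(c). For a column $\mathbf u$ of $T(\cdot,x;\lambda)$, the inequality of arithmetic and geometric means gives

$$(\log u_0u_1u_2u_3)'\ge4k(\rho/a)^{1/4}.$$

By (2), the product at $x+\eta$ has a positive lower bound independent of $k\ge1$. So some component at $t-\eta$ is at least $c_\eta e^{k\tau(x+\eta,t-\eta)}$. Multiplication by $T(t,t-\eta;\lambda)\ge T(t,t-\eta;1)>0$ gives such a bound for every component at $t$. Let $\eta\to0$.

(d). Let $p_{jl}$ be the minor of $\mathbf Y$ in rows $j<l$. By (1),

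$$p_{01}'=p_{02}/a,\qquad p_{02}'=p_{03}+p_{12},\qquad p_{03}'=p_{12}'=p_{13},$$
$$p_{13}'=p_{23}/a+\sigma^4\rho\,p_{01},\qquad p_{23}'=\sigma^4\rho\,p_{02}.$$

At $0$, one minor equals $1$ and the others vanish. The system is irreducible with nonnegative coefficients. So all minors are positive for $x>0$ and nondecreasing in $\sigma$.

The logarithmic derivative of $p_{01}p_{02}^2p_{03}p_{12}p_{13}^2p_{23}$ is a sum of eight positive terms with product $16\sigma^8(\rho/a)^2$. It is therefore at least $8\sqrt2\,\sigma(\rho/a)^{1/4}$. Integrating from $\eta$ to $x$ and letting $\eta\to0$, we find that the largest minor is at least $\exp(\sqrt2\,\tau(0,x)\sigma-o(\sigma))$. This bounds the product of the two singular values from below. Dividing by the bound (a) for the larger one proves (d).

(e). By variation of constants at $\lambda=0$, $\mathbf u$ differs from the state of a static solution by at most $C\|(au'')''\|_{L^2}$. Static solutions form a four-dimensional space, on which all norms are equivalent. ■

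The next lemma is an interlacing property of the kind found in the oscillation theory of Gantmacher and Krein [17].

*Lemma 7:* The nonzero zeros of $h_2$ are negative and simple. Write them as $-s_1>-s_2>\cdots$. The numbers $h_1(-s_j)$ are nonzero and alternate in sign.

*Proof:* Let $(\eta_0,\dots,\eta_3)(x)$ be the row of $T(L,x;\lambda)$ that corresponds to $\mathcal E$. Put $z_j(s)=\eta_{3-j}(L-s)$. Then $z$ solves (1) for the reflected beam, $z(0)$ is a coordinate vector, and $h_1,h_2$ are two different components of $z(L)$.

Fix $\lambda\ne0$ and extend the indices by $z_{j+4}=\lambda z_j$. Then $z_j'=c_jz_{j+1}$ for all $j\ge0$, with $c_{j+4}=c_j>0$. Define

$$Q_{jl}=\frac{\operatorname{Im}(\bar z_jz_l)}{\operatorname{Im}\lambda}\quad(\lambda\notin\mathbb R),\qquad Q_{jl}=z_j\partial_\lambda z_l-z_l\partial_\lambda z_j\quad(\lambda\in\mathbb R).$$

In both cases,

$$Q_{jl}'=c_jQ_{j+1,l}+c_lQ_{j,l+1},\qquad Q_{jj}=0,\qquad Q_{j,j+4}=|z_j|^2,\qquad Q_{j+4,l+4}=|\lambda|^2Q_{jl}.$$

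The twelve functions $Q_{j,j+d}$, with $0\le j\le3$ and $1\le d\le3$, vanish at $s=0$. They solve a linear system with nonnegative coefficients and nonnegative sources, so they are nonnegative. No $z_j$ vanishes on an interval, because then all would. The inequality $Q_{j,j+d}'\ge c_{j+d}Q_{j,j+d+1}$, used for $d=3,2,1$ in turn, shows that all twelve are positive for $s>0$.

Take $s=L$. It follows that $h_2$ has no nonreal zeros, and that $h_1\partial_\lambda h_2-h_2\partial_\lambda h_1$ has a fixed strict sign for $\lambda<0$. So the negative zeros of $h_2$ are simple, and $h_1$ alternates at them because $\partial_\lambda h_2$ does. Finally, $h_2>0$ for $\lambda>0$. ■

### B. Proof of Lemma 1

By analytic continuation, $I=\tilde I$ also holds for $i\omega=s>0$. As $s\to\infty$, we have $\lambda(\omega)\to-\infty$ and $H,\tilde H\to0$. Hence $C_0=\tilde C_0$, and then $\kappa H\equiv\tilde\kappa\tilde H$.

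The kernel (5) defines an operator of rank at most two on $L^2((0,\delta),\rho\,dx)$. It is a difference of two compressed resolvents. So its Hilbert–Schmidt norm satisfies

$$\|\tilde G-G\|_{\rm HS}^2\le8/\operatorname{dist}(\lambda,\Lambda)^2. \tag{13}$$

Take $\lambda=-\sigma^4$. By Lemma 6(d) and (e), the smaller eigenvalue of the Gram matrix of $y_1,y_2$ on $(0,\delta)$ is at least $\exp(\sqrt2\,\tau(0,\delta)\sigma-o(\sigma))$. Thus (13) gives

$$\|D\|\le\exp(-\sqrt2\,\tau(0,\delta)\sigma+o(\sigma)).$$

Lemma 6(a) gives, for all large $\lambda=k^4$,

$$|B(\lambda)|\le\exp(\tau(0,\ell)\operatorname{Re}k+o(|k|)). \tag{14}$$

By (6), $|\tilde H-H|\le\exp(-\sqrt2\,\tau(\ell,\delta)\sigma+o(\sigma))$ at $\lambda=-\sigma^4$. On the other hand, (3) gives $H(-\sigma^4)\ge c\sigma^{-4}$. Therefore $\tilde H/H\to1$, so $\kappa=\tilde\kappa$ and $H\equiv\tilde H$.

Now (6) yields $\beta D\beta^T\equiv0$. For $\beta\ne0$, the map $v\mapsto\beta^\perp v^T+v(\beta^\perp)^T$ is a bijection onto the symmetric matrices satisfying this equation. This defines $v$. Where $\beta_1\neq0$,

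$$v_2=D_{22}/(2\beta_1),\qquad v_1=(D_{12}+\beta_2v_2)/\beta_1,$$

and similar formulas hold where $\beta_2\ne0$. So $v$ has at most simple poles, all in $\Lambda$, and $\Delta\tilde\Delta v$ is entire. Its entries lie in $\mathcal O$ by (F2).

Fix $\mu\in\Lambda$, and write $\varphi_\mu=Ye$ and $\tilde\varphi_\mu=Y\tilde e$ on $(0,\delta)$. The principal part of $D$ is $(\tilde e\tilde e^T-ee^T)/(\mu-\lambda)$, so $(\beta(\mu)\tilde e)^2=(\beta(\mu)e)^2$. Choose the sign of $\tilde\varphi_\mu$ so that $\beta(\mu)\tilde e=\beta(\mu)e$. Then $\tilde e-e=d_\mu\beta^\perp(\mu)$ for a real $d_\mu$, and

$$\tilde e\tilde e^T-ee^T=\beta^\perp\nu^T+\nu(\beta^\perp)^T,\qquad \nu=d_\mu e+\tfrac12d_\mu^2\beta^\perp .$$

This proves (8), including when $e$ or $\tilde e$ is zero.

The first bound in (9) is $\|\tilde\varphi_\mu-\varphi_\mu\|_\delta\le2$. By (7), the kernel (5) equals $W(x)V(t)+V(x)W(t)$. Its squared Hilbert–Schmidt norm is $2\|V\|_\delta^2\|W\|_\delta^2+2|\langle V,W\rangle_\delta|^2$. So (13) gives the second bound. ■

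### C. Proof of Lemma 2

For $f\in\mathcal O\setminus\{0\}$, let $n_f(t)$ count the zeros of $f$ in $[-t,0)$, with multiplicity. Put $N_f(t)=\int_0^tn_f(s)\,ds/s$. Summing over the negative zeros $-s$, define

$$J_f(r)=\sum\log\left(1+\frac rs\right)=\int_0^\infty\frac{r\,n_f(t)}{t(t+r)}\,dt=\int_0^\infty\frac{rN_f(t)}{(t+r)^2}\,dt. \tag{15}$$

We must bound $J_w$ from below. By Lemma 7, (F1), and Lemma 6(c),

$$J_{h_2}(r)=\log h_2(r)+O(\log r)\ge(\tau(0,L)-o(1))r^{1/4}. \tag{16}$$

If $\beta_2\equiv0$, then $\beta_1$ is a nonzero constant, $w=\beta_1h_2$, and (16) suffices.

Otherwise, every zero of $\beta_2$ is a zero of $B_2\not\equiv0$ of at least the same order. The mean of $\cos(\theta/4)$ over $[-\pi,\pi]$ is $2\sqrt2/\pi$. So Jensen's formula and (14) give

$$N_{\beta_2}(t)\le\left(\tfrac{2\sqrt2}{\pi}\,\tau(0,\ell)+o(1)\right)t^{1/4}.$$

Since $\int_0^\infty t^{1/4}(1+t)^{-2}dt=\pi/(2\sqrt2)$, (15) yields

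$$J_{\beta_2}(r)\le(\tau(0,\ell)+o(1))r^{1/4}. \tag{17}$$

If $w\equiv0$, then $\beta_2$ vanishes at every $-s_j$, by Lemma 7. Then $J_{\beta_2}\ge J_{h_2}$, which contradicts (16) and (17). So $w\not\equiv0$.

At the points $-s_j$, the function $w\beta_2$ equals $-\beta_2^2h_1$, so its values alternate weakly in sign. We claim that it has at least $n-1$ zeros in $[-s_n,-s_1]$, counted with multiplicity. If not, on this interval it is a nonzero polynomial of degree at most $n-2$ times a function of constant strict sign. The divided difference of that polynomial at the $n$ points is zero, and is a sum of terms of one sign. So the polynomial vanishes at all $n$ points, which is impossible.

Hence $n_w+n_{\beta_2}\ge\max(n_{h_2}-1,0)$. By (15),

$$J_w(r)\ge J_{h_2}(r)-J_{\beta_2}(r)-\log(1+r/s_1).$$

Now apply (16) and (17). ■

### D. Proof of Lemma 3

Put $\varepsilon=\tau(\ell,\delta)/3>0$. Let $\lambda=r$ or $\lambda=r+i$, with $r\ge0$. The number $w(\lambda)$ is a component of $T(L,\delta;\lambda)\mathbf W(\delta,\lambda)$. By Lemma 6(a) and (e),

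$$|w(\lambda)|\le\exp\left((\tau(\delta,L)+o(1))r^{1/4}\right)\|W\|_\delta .$$

The zeros of $\Pi$ are negative, so $|\Pi(\lambda)|\ge\Pi(r)$. Lemma 2 then gives

$$|\Gamma(\lambda)|\le Ce^{-2\varepsilon r^{1/4}}\|W(\cdot,\lambda)\|_\delta . \tag{18}$$

The bracket in (10) equals $\tfrac12(\boldsymbol\varphi_\mu+\tilde{\boldsymbol\varphi}_\mu)(\delta)$. Combining (18), (9), and Lemma 6(e), we obtain

$$|\xi_\mu|\le Ce^{-\varepsilon\mu^{1/4}},\qquad |Z(r+i)|\le Ce^{-\varepsilon r^{1/4}}.$$

For $j\ge0$, put

$$E_j(\lambda)=\lambda^jZ(\lambda)-\sum_{\mu\in\Lambda}\frac{\mu^j\xi_\mu}{\mu-\lambda}.$$

We have $\sum\mu^j|\xi_\mu|<\infty$, because both spectra grow at least like $n^4$. By (8), the poles cancel, so $E_j$ is entire. It tends to zero along $\lambda=r+i$, by dominated convergence.

Since $\Delta\tilde\Delta$ vanishes on $\Lambda$, the maximum principle gives

$$\left|\frac{(\Delta\tilde\Delta)(\lambda)}{\mu-\lambda}\right|\le\max_{|z-\lambda|\le2}|(\Delta\tilde\Delta)(z)|\qquad(\mu\in\Lambda).$$

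Together with Lemma 1, this shows that $\Delta\tilde\Delta E_j$ has entries in $\mathcal O$. By (F2) and (F3), $E_j\equiv0$. The case $j=0$ is the expansion of $Z$. The identities $E_j(0)=0$ for $j\ge1$ are the moment conditions in (11). ■

### E. Proof of Lemma 4

The argument adapts the propagation of signs by Taylor series that is familiar from Bernstein's absolutely monotone functions [18].

Put $k=\mu^{1/4}$ and $\mathbf 1=(1,1,1,1)^T$. On $[\delta,L]$, define

$$\mathbf S_\mu(x)=T(x,\delta;\mu)\mathbf 1,\qquad g_\mu=\frac{\mathcal Eu_\mu}{\mathcal ES_\mu}\ge0,\qquad \boldsymbol\psi_\mu=\mathbf u_\mu-g_\mu\mathbf S_\mu .$$

Then $\mathcal E\psi_\mu=0$. Let $\eta(x)$ be the row of $T(L,x;\mu)$ that corresponds to $\mathcal E$. At every $x$,

$$(\mathcal ES_\mu)\,\boldsymbol\psi_\mu=(\eta\mathbf S_\mu)\mathbf u_\mu-(\eta\mathbf u_\mu)\mathbf S_\mu .$$

The right side is the contraction of $\mathbf u_\mu\wedge\mathbf S_\mu$ with $\eta$. By Lemma 6(a) and (b), its norm is at most

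$$|\xi_\mu|\exp\big(\tau(x,L)k+\tau(\delta,x)k+o(k)\big),$$

uniformly in $x$. By Lemma 6(c), $\mathcal ES_\mu\ge\exp(\tau(\delta,L)k-o(k))$. The growth rates cancel, and (11) gives

$$\sup_{\delta\le x\le L}|\boldsymbol\psi_\mu(x)|\le Ce^{-\varepsilon k/2}. \tag{19}$$

So the sums $\Phi_j(x)=\sum_\mu\mu^j\boldsymbol\psi_\mu(x)$ converge absolutely. By the moment conditions,

$$\Phi_j(\delta)=-\Big(\sum_\mu\mu^jg_\mu\Big)\mathbf 1\le0\qquad(j\ge0).$$

Suppose that $\Phi_j(x)\le0$ for all $j$, and let $t\in(x,L]$ satisfy $\tau(x,t)\le\varepsilon/4$. By (2), Lemma 6(a), and (19), the double series $\sum_{\mu,r}\mu^{j+r}T_r(t,x)\boldsymbol\psi_\mu(x)$ converges absolutely. Summing it in both orders gives

$$\Phi_j(t)=\sum_{r\ge0}T_r(t,x)\Phi_{j+r}(x)\le T_0(t,x)\Phi_j(x)\le\Phi_j(x)\le0 .$$

Finitely many such steps lead from $\delta$ to $L$. Hence $\Phi_0(L)\le-(\sum_\mu g_\mu)\mathbf 1$. But the component of $\Phi_0(L)$ that corresponds to $\mathcal E$ is zero. Therefore every $g_\mu$ vanishes. ■

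### F. Proof of Lemma 5

We follow the strategy of Bennewitz for second-order equations [19]: read the support of a function from its spectral data, and deduce that the intertwining operator is a change of variables.

Since $D\equiv0$, the spectra coincide, and we may take $\tilde e_n=e_n$. Let $U$ be the unitary map with $U\varphi_n=\tilde\varphi_n$. It maps $\mathcal V$ onto $\tilde{\mathcal V}$ and preserves the energy form. Also $Uf=f$ on $(0,\delta)$ for every $f$, since this holds for the eigenfunctions.

For $f\in L^2(\rho\,dx)$, put $u=(A-\lambda)^{-1}f$. Variation of constants gives

$$\mathbf u(t)=\mathbf Y(t,\lambda)c_f(\lambda)+\int_0^tT(t,s;\lambda)\,(0,0,0,\rho f)^T\,ds. \tag{20}$$

By Lemma 6(e), the eigenfunction expansion of $u$ can be evaluated termwise at $0$. So

$$c_f(\lambda)=\sum_n\frac{\langle f,\varphi_n\rangle e_n}{\lambda_n-\lambda}=\tilde c_{Uf}(\lambda).$$

As $\lambda=-\sigma^4\to-\infty$, both $u$ and $Au$ tend to zero in $L^2$. Hence $\mathbf u\to0$ uniformly. We claim that, for $0<x\le L$,

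$$f=0\text{ on }(0,x)\iff|c_f(-\sigma^4)|\le\exp\big(-\tau(0,x)\sigma/\sqrt2+o(\sigma)\big). \tag{21}$$

If $f=0$ on $(0,x)$, the bound follows from (20) at $t=x$ and Lemma 6(d). Conversely, assume the bound and fix $t<x$. By Lemma 6(a), $\mathbf Y(t,\lambda)c_f\to0$. So the integral in (20) tends to zero along the negative axis, and it vanishes identically by (F3). Its last component at $\lambda=0$ is $\int_0^t\rho f\,ds$. This proves (21).

By (21), $U$ maps the functions vanishing on $(0,x)$ onto those vanishing on $(0,\tilde x)$ whenever $\tau(0,x)=\tilde\tau(0,\tilde x)$. These spaces are trivial only at the right ends, so $\tau(0,L)=\tilde\tau(0,\tilde L)$. Define the bi-Lipschitz map $\chi:[0,\tilde L]\to[0,L]$ by $\tau(0,\chi(x))=\tilde\tau(0,x)$. Being unitary, $U$ intertwines multiplication by the indicators of $(0,\chi(x))$ and $(0,x)$. Therefore

$$Uf=(U1)\cdot(f\circ\chi) \tag{22}$$

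for step functions, and by density for all $f$.

Let $y$ solve $(ay'')''=0$. Take an open interval $J$ with closure in $(0,L)$, and a cutoff $\zeta\in C_c^\infty(0,L)$ equal to $1$ on $J$. Then $U(\zeta y)\in\tilde{\mathcal V}$ equals $Uy$ on $\chi^{-1}(J)$. For $\tilde\phi\in C_c^\infty(\chi^{-1}(J))$, the function $\phi=U^{-1}\tilde\phi\in\mathcal V$ has compact support in $J$. Hence

$$\int\tilde a\,(Uy)''\tilde\phi''=\int a\,y''\phi''=0 .$$

So $Uy$ is the static solution of the second beam that equals $y$ on $(0,\delta)$.

Taking $y=1$ gives $U1=1$. Taking $y=x$ in (22) then gives $\chi(x)=x$. Thus $L=\tilde L$ and $U$ is the identity. Unitarity gives $\rho=\tilde\rho$, and $\mathcal V=\tilde{\mathcal V}$ shows that the supports agree. Finally, take $y$ with $ay''=1$. Then $\tilde ay''$ is affine and equals $1$ on $(0,\delta)$, so $\tilde a=a$. ■
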